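# Confidence intervals after selection among nested regression models undercover at every parameter value

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. Suppose that one of finitely many nested regression models is chosen by an information criterion, and that the standard confidence interval or ellipsoid for the chosen model is reported. Its coverage probability is known to be poor at some parameter values. We prove that it is below the nominal level at all of them, unless the candidate regions coincide. More strongly, no point is covered more often than by the region of the best fixed model. These results are exact in normal regression, with the variance known or estimated from the largest model. The bound by the nominal level also holds asymptotically, uniformly on compact sets, in general regression models. For AIC, we find an explicit index that determines the largest coverage deficit up to factors free of the number and dimensions of the models. Finally, we show that only nested families obey the bound for all penalties.**

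*Key words:* AIC, confidence interval, coverage probability, generalized linear models, nested models, post-model-selection inference, preliminary test

## 1. Introduction

The degree of a polynomial, the length of a series expansion and the highest order of interaction are routinely chosen from the data. Confidence intervals are then computed as if no choice had been made. Such intervals are widely believed to be overconfident (Hurvich & Tsai, 1990; Breiman, 1992). Kabaila & Giri (2009) ask whether the known examples of poor coverage are isolated or reflect a general phenomenon.

The existing answers are mainly of two kinds. The first is a formula for the coverage probability, to be evaluated numerically in each application. Examples are given by Hjort & Claeskens (2003), Kabaila & Farchione (2012) and Kabaila & Mainzer (2017). Our starting point is the formula of Kabaila & Kuveke (2017) for a preliminary test of a vector parameter in a general regression model. The second kind is an upper bound on the *minimum* coverage probability (Kabaila & Leeb, 2006; Kabaila & Giri, 2009). Such a bound leaves open whether losses at some parameter values are offset by gains at others.

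There are also results for special situations. Pötscher (1991) and Zhang (1992) study inference after order selection in the limit with the parameter held fixed. Hong, Kuffner & Martin (2018) show that overfitting lowers the estimate of the error variance. For two models, of which the smaller is exactly true, large sample coverage at most nominal follows from the inequality of Khatri (1967) and Šidák (1967). We know of no earlier proof that settles the sign of the coverage error throughout the parameter space, even for two models.

Our main result (Theorem 1) settles this sign for any number of nested models of any dimensions. It applies to every confidence level and to parameters of interest of every dimension. The selected region covers the true value with probability strictly below the nominal level, except when all candidate regions are identical.

Consider the **case control example** of Kabaila & Kuveke (2017), in which two interactions in a logistic regression are tested. After estimating the other coefficients, they compute a minimum large sample coverage of 0.3281 for a nominal 0.95 interval. Theorem 1 shows, without computation, that their entire coverage surface lies below 0.95. It would still do so if further nested groups of interactions were added and the model were chosen by AIC.

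Section 4 transfers the bound to general regression models. Section 5 gives a necessary and sufficient condition for the minimum coverage after AIC to be close to nominal. Section 6 shows that nesting cannot be dropped. All proofs are in the appendix.

## 2. The confidence region obtained after choosing among nested models

Let $y\sim N(\mu,\sigma^2I_n)$. The candidate models are linear subspaces
$$M_0\subsetneq M_1\subsetneq\dots\subsetneq M_L\subseteq\mathbb R^n,\qquad L\ge1,$$
and $\mu\in M_L$. Write $P_V$ for the orthogonal projection onto a subspace $V$. Put $P_k=P_{M_k}$, $d_k=\dim M_k$ and $R_k=\|y-P_ky\|^2$.

The parameter of interest is the $m$-vector $\varphi=A^T\mu$, where $P_0A$ has rank $m$. Under model $k$ its estimator is $\widehat\varphi_k=A^TP_ky$, with covariance matrix $\sigma^2\Sigma_k$, where $\Sigma_k=A^TP_kA$. The standard region with nominal coverage $1-\alpha$ is
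$$J_k=\{t:(\widehat\varphi_k-t)^T\Sigma_k^{-1}(\widehat\varphi_k-t)\le c\,\widehat\sigma^2\}.$$
If $\sigma$ is known, then $\widehat\sigma^2=\sigma^2$ and $c$ is the $1-\alpha$ quantile of $\chi^2_m$. Otherwise $n>d_L$, $\widehat\sigma^2=R_L/(n-d_L)$ and $c/m$ is the $1-\alpha$ quantile of $F_{m,n-d_L}$.

Let $\widehat k$ be the smallest minimizer of the criterion
$$u_kR_k+w_k\widehat\sigma^2, \tag{1}$$
where $u_k>0$ and $w_k\in\mathbb R$ are constants. The post-model-selection region is $K=J_{\widehat k}$.

We say that (1) *penalizes size* if $u_k$ and $w_k$ are nondecreasing in $k$ and $u_kR_L+w_k\widehat\sigma^2$ is almost surely strictly increasing in $k$. The usual criteria have this property. With $w_k=0$, the choices $u_k=e^{2d_k/n}$, $n^{d_k/n}$ and $1/(n-d_k)$ give AIC, BIC and adjusted $R^2$. The choice $u_k=1$, $w_k=2d_k$ gives Mallows' $C_p$, which is AIC when $\sigma$ is known. For $L=1$, a preliminary $\chi^2$ or $F$ test of any size is also of this form.

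The large sample problem of Kabaila & Kuveke (2017) is a special case. It is specified by $q$-vectors $b$ and $\lambda$, with $\|b\|<1$, and a test size $\widetilde\alpha$. Take $n=q+1$, $\sigma=1$ known, $M_0$ the first coordinate axis and $M_1=\mathbb R^n$. Put
$$A=\big((1-\|b\|^2)^{1/2},\ b^T\big)^T,\qquad \mu=\big(-b^T\lambda/(1-\|b\|^2)^{1/2},\ \lambda^T\big)^T .$$
Their variables are then $(V_2,H)=y$ and $V_1=A^Ty$. Let $u_0=u_1=1$, and let $w_1-w_0$ be the $1-\widetilde\alpha$ quantile of $\chi^2_q$. Then $P(\varphi\in K)$ is their large sample coverage probability $\mathrm{LSCP}(\|b\|,\|\lambda\|,\psi)$, where $\psi$ is the cosine of the angle between $b$ and $\lambda$.

Throughout, $\chi^2_m(\delta)$ is the noncentral chi-squared distribution with mean $m+\delta$. Also, $\Phi$ is the $N(0,1)$ cdf and $z=\Phi^{-1}(1-\alpha/2)$.

## 3. The main result

The proof does not use a formula for the coverage probability. It has three components.

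1. Given the length of a spherical normal vector, its projection onto an $m$-dimensional subspace is more likely to be short when the projection of its mean is shorter.

2. We delete models from the two ends of the list, one at a time. At each stage, the test statistics of the remaining models are squared lengths of projections of one normal vector. The decision uses the length of this vector, but not its direction. By component 1, a deletion cannot raise the probability that the least biased remaining model covers.

3. The deletions can be arranged so that the last model covers whenever the model selected by (1) does.

Revealing the data in stages while keeping part of them masked is an idea familiar from multiple testing (Barber & Candès, 2015; Lei & Fithian, 2018). The deletion rule in component 3 appears to be new.

**Theorem 1.** *The following hold for all $\mu\in M_L$, $\sigma>0$, $\alpha\in(0,1)$ and $t\in\mathbb R^m$.*

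*(a) For every non-empty $B\subseteq\{0,\dots,L\}$,*
$$P(\widehat k\in B,\ t\in K)\ \le\ \max_{k\in B}P(t\in J_k)\ \le\ 1-\alpha. \tag{2}$$

*(b) If the criterion penalizes size and $\Sigma_0\ne\Sigma_L$, then $P(t\in K)<\max_kP(t\in J_k)$. In particular,*
$$P(\varphi\in K)<1-\alpha .$$
*If $\Sigma_0=\Sigma_L$, then all the $J_k$ coincide.*

*(c) Suppose that $\sigma$ is known and $u_k=1$ for all $k$. Let $\delta_0=\sigma^{-2}\|\Sigma_0^{-1/2}(E\widehat\varphi_0-\varphi)\|^2$, and let $\Xi\sim\chi^2_2(\delta_0)$ be independent of $y$. Then*
$$1-\alpha-P(\varphi\in K)\ \ge\ \{1-\alpha-P(\varphi\in J_0)\}\;P\Big(\Xi+\frac{R_0-R_k}{\sigma^2}\le w_k-w_0\ \text{ for all }k\ge1\Big). \tag{3}$$

By part (b), the average coverage is below nominal under every prior distribution. Also, the test obtained from $K$ rejects too often at every point of its null hypothesis and at every level. Since $t$ is arbitrary, $K$ cannot be rescued by treating it as a region for some other non-random target.

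Part (a) gives a maximum where the union bound gives a sum. Any number of badly biased models therefore contribute, together, no more coverage than the least biased of them would have alone.

The special case at the end of Section 2 gives the following.

**Corollary 1.** *For $0<\|b\|<1$ and all $q$, $\lambda$ and $\alpha,\widetilde\alpha\in(0,1)$, we have $\mathrm{LSCP}(\|b\|,\|\lambda\|,\psi)<1-\alpha$.*

Danilov & Magnus (2004) study the extent to which reported variances understate the mean squared error after pretesting. Our next result shows that, after selection by (1), the expected reported variance does not even exceed the true variance.

**Corollary 2.** *If the criterion penalizes size, then $\mathrm{Cov}(\widehat\varphi_{\widehat k})-E(\widehat\sigma^2\Sigma_{\widehat k})$ is positive semidefinite at every parameter value.*

Theorem 1 does not claim the exact bound $1-\alpha$ when $\sigma^2$ is re-estimated from the selected model, but it gives a nearby bound. Let $m=1$, $w_k=0$ and $\nu=n-d_L$. Since $u_{\widehat k}R_{\widehat k}\le u_LR_L$, the re-estimate is at most $C\widehat\sigma^2$, where $C=\max_k u_L\nu/\{u_k(n-d_k)\}$. Upper quantiles of Student's distribution decrease with the degrees of freedom. By (2), applied at another level, the coverage of the resulting $t$ interval is therefore at most $P(F_{1,\nu}\le Cc)$. Here $C=1$ for adjusted $R^2$, and $C\le e^{2(d_L-d_0)/n}$ for AIC.

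## 4. The large sample coverage probability in general regression models

Now let $y_1,\dots,y_n$ be independent with densities $f(y\mid x_i,\phi)$, where $\phi$ lies in an open set $\Omega\subseteq\mathbb R^d$. Let $\ell_n$ be the log-likelihood and $\mathcal I_n(\phi)$ the information matrix. The models are the intersections of $\Omega$ with affine subspaces $\mathcal M_0\subsetneq\dots\subsetneq\mathcal M_L=\mathbb R^d$. The parameter of interest is $\varphi=A^T\phi$, where $A^T$ maps $\mathcal M_0$ onto $\mathbb R^m$.

Let $\widehat k$ minimize $-2\sup_{\Omega\cap\mathcal M_k}\ell_n+w_{k,n}$, and put $K=J_{\widehat k}$. Here $J_k$ is the Wald ellipsoid of model $k$, with the information evaluated at the maximum likelihood estimate $\widehat\phi_k$. It may be defined arbitrarily when this estimate does not exist.

Let $\Omega_0\subset\Omega$ be compact. We assume the following for every sequence of true values $\phi_n\in\Omega_0$.

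- **(C1)** $n^{-1}\mathcal I_n$ converges, uniformly on a neighbourhood of $\Omega_0$, to a continuous positive definite limit.
- **(C2)** $Z_n=\mathcal I_n(\phi_n)^{-1/2}\nabla\ell_n(\phi_n)$ converges in distribution to $N(0,I_d)$, and $\nabla^2\ell_n(\phi_n)+\mathcal I_n(\phi_n)=O_p(n^{1/2})$. The third derivatives of $\ell_n$ are continuous and are $O_p(n)$, uniformly on a neighbourhood of $\Omega_0$.
- **(C3)** For each $\epsilon>0$ there is $\eta>0$ such that $\sup_{\|\phi-\phi_n\|\ge\epsilon}\ell_n(\phi)\le\ell_n(\phi_n)-\eta n$ with probability tending to 1.

For logistic and log-linear Poisson regression with bounded covariates, (C1) implies (C2) by Lyapunov's theorem. Condition (C3) then follows from Taylor's theorem and concavity.

**Theorem 2.** *If (C1)–(C3) hold and $\max_k|w_{k,n}|=o(n^{1/3})$, then*
$$\limsup_{n\to\infty}\ \sup_{\phi\in\Omega_0}P_\phi(\varphi\in K)\le1-\alpha .$$

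This is a bound on the *maximum* coverage probability. It includes both AIC and BIC, and it does not assume that the smaller models are only locally misspecified.

## 5. The minimum coverage probability after selection by AIC

Kabaila & Kuveke (2017) seek a quick way to tell whether the minimum coverage is far below nominal. Inequality (3) leads to such a criterion for any number of nested models.

Return to Section 2, with $m=1$, $\sigma$ known, $u_k=1$ and $w_k=2d_k$. Form the least concave majorant of the points $(d_k,\Sigma_k/\Sigma_0)$, $k=0,\dots,L$. Let $s_j$ be its slope on $[d_{j-1},d_j]$, and define
$$\Lambda=\sum_{j=1}^L(d_j-d_{j-1})\,s_j^{1/2}.$$
Also let $G(\delta)=P\{\chi^2_1(\delta)\le z^2\}$.

**Theorem 3.** *For every nested list of models,*
$$\frac1{16}\Big\{1-\alpha-G\big(\tfrac12\min(\Lambda^2,1)\big)\Big\}\ \le\ 1-\alpha-\inf_\mu P(\varphi\in K)\ \le\ \frac32\Lambda^2. \tag{4}$$
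*Moreover, for every $\eta>0$,*
$$\inf_\mu P(\varphi\in K)\le\tfrac12(1+\eta^2)+G(\eta^2\Lambda^2). \tag{5}$$

Since $G'$ is continuous and negative, the largest coverage deficit is of exact order $\min(\Lambda^2,1)$. The constants depend only on $\alpha$ and are not claimed to be sharp. Thus, along any sequence of problems, the minimum coverage tends to $1-\alpha$ if and only if $\Lambda\to0$. In the two-model problem at the end of Section 2, $\Lambda^2=q\|b\|^2/(1-\|b\|^2)$.

Small correlations alone give no protection. Take $d_k=d_0+k$ and $\Sigma_k/\Sigma_0=1+kL^{-3/2}$, and let $L\to\infty$. Every correlation between $\widehat\varphi_L$ and the estimator of a deletable coefficient tends to 0. However, $\Lambda=L^{1/4}$, so by (5) the minimum coverage is at most $1/2+o(1)$. Bounds based on the largest single correlation, such as those of Kabaila & Leeb (2006) and Kabaila & Giri (2009) for subset selection, cannot detect this kind of accumulation.

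## 6. Non-nested models and other selection rules

One might expect every reasonable selection rule to lower the coverage everywhere. This is false. In the next theorem $m=1$, $\sigma$ is known and $\alpha\in(0,1)$ is arbitrary.

**Theorem 4.** *(a) Suppose that a finite family of non-zero subspaces has two members, neither of which contains the other. Then there are penalties $w_k$, a vector $A$ with $P_kA\neq0$ for every $k$, and a mean $\mu$ in one of the models, such that minimizing $R_k+w_k\sigma^2$ gives $P(\varphi\in K)>1-\alpha$.*

*(b) Coverage above $1-\alpha$ occurs for all-subsets AIC with one compulsory and two optional covariates.*

*(c) It also occurs for three nested models, when covariates are added in order until one is not significant at a given level.*

By Theorems 1(a) and 4(a), the bound $1-\alpha$ holds for all penalties, parameters of interest and parameter values if and only if the family is nested.

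## 7. Conclusion

When an information criterion chooses among nested normal regression models, the reported region undercovers at every parameter value, unless the choice has no effect on it. In general regression models, no parameter value in a compact set gives coverage appreciably above nominal in large samples. Numerical evaluation is thus needed only for the size of the deficit, not its sign. For AIC with known variance, the order of the largest deficit is given by $\Lambda$, which depends only on the dimensions of the models and the variances they report. The bound by the nominal level can fail for non-nested families and for sequential testing.

## Appendix

**Lemma 1.** *Let $c>0$, $\kappa>0$ and $m,e\ge1$, and let $D\subseteq\mathbb R$ be a Borel set. For $0\le\delta\le\kappa$, let $U\sim\chi^2_m(\delta)$ and $U'\sim\chi^2_e(\kappa-\delta)$ be independent. Put $G(\delta)=P(U\le c)$. Then $G'(\delta)<0$ and*
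$$\frac{d}{d\delta}P(U\le c,\ U+U'\in D)=G'(\delta)\,P\{c+\chi^2_{e+2}(\kappa-\delta)\in D\}.$$

*Proof.* Let $\xi\sim\chi^2_2$ be independent of $(U,U')$. For bounded measurable $f$, termwise differentiation of the Poisson mixture representation gives
$$\frac{d}{d\delta}Ef(U)=\tfrac12E\{f(U+\xi)-f(U)\}.$$
Hence $G'(\delta)=-\frac12P(U\le c<U+\xi)<0$. Applying the same rule to both $U$ and $U'$ shows that the required derivative is
$$-\tfrac12P(U\le c<U+\xi,\ U+\xi+U'\in D).$$
The variable $\xi$ is exponential. So, given $U\le c<U+\xi$, the excess $U+\xi-c$ is $\chi^2_2$ and is independent of $U'$. ∎

### *Proof of Theorem 1*

Choose $\mu_t\in M_0$ with $A^T\mu_t=t$, and replace $y$ by $(y-\mu_t)/\sigma$. This does not change $\widehat k$. We may therefore assume that $t=0$ and $\sigma=1$.

Put $\bar c=c\widehat\sigma^2$ and $g_k(r)=u_kr+w_k\widehat\sigma^2$. The proof of the first inequality in (2) uses only that $\bar c>0$ and the strictly increasing functions $g_k$ are determined by $y-P_Ly$.

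Let $N_k=M_k\cap\ker A^T$, so that $N_0\subset\dots\subset N_L$. Let $V_k=M_k\ominus N_k$, the orthogonal complement of $N_k$ in $M_k$. This is the column space of $P_kA$ and has dimension $m$. Put $Q_k=\|P_{V_k}y\|^2$, so that
$$R_k+Q_k=\|y\|^2-\|P_{N_k}y\|^2. \tag{6}$$
For a subspace $V$, let $\mathcal C(V)$ be the event $\{\|P_Vy\|^2\le\bar c\}$. Then $\{t\in J_k\}=\mathcal C(V_k)$. Since $Q_k\sim\chi^2_m(\|P_{V_k}\mu\|^2)$ is independent of $\bar c$, the second inequality in (2) follows.

*Step 1: a comparison.* For $i\le j$ let $E_{ij}=M_j\ominus N_i$. This space has dimension $m+d_j-d_i$ and contains $V_k$ for $i\le k\le j$. Let $\mathcal F_{ij}$ be the $\sigma$-field generated by $\|y\|$ and $y-P_{E_{ij}}y$. As the interval $[i,j]$ shrinks, $E_{ij}$ decreases and $\mathcal F_{ij}$ increases.

Let $i<j$ and $\mathcal E\in\mathcal F_{ij}$, and write $E=E_{ij}$. Let $V,V'\subset E$ be $m$-dimensional, with $\|P_V\mu\|\le\|P_{V'}\mu\|$. Then
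$$P\{\mathcal E\cap\mathcal C(V')\}\le P\{\mathcal E\cap\mathcal C(V)\}. \tag{7}$$
To see this, condition on $y-P_Ey$, which is independent of $P_Ey$. This fixes $\bar c$ and turns $\mathcal E$ into an event $\{\|P_Ey\|^2\in D\}$. Now apply Lemma 1 with
$$U=\|P_Vy\|^2,\qquad U'=\|P_Ey\|^2-U,\qquad \kappa=\|P_E\mu\|^2,$$
and likewise with $V'$ in place of $V$. If $\kappa=0$, the two probabilities are equal.

*Step 2: the deletion rule.* Start from $[0,L]$. When the remaining indices form $[i,j]$ with $i<j$,
$$\text{delete } i\ \text{ if }\ g_i(R_i+Q_i-\bar c)>\min_{j\le l\le L}g_l(R_l),\qquad\text{and delete } j\text{ otherwise.} \tag{8}$$
Let $k^*$ be the index left after $L$ deletions. We claim that
$$\{t\in K\}\subseteq\{Q_{k^*}\le\bar c\}. \tag{9}$$

Put $\Gamma=\min_kg_k(R_k)$, and call $i$ *safe* if $g_i(R_i+Q_i-\bar c)\le\Gamma$. A safe index is never deleted from the left. It also satisfies $Q_i\le\bar c$, because $\Gamma\le g_i(R_i)$ and $g_i$ is strictly increasing.

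Suppose that $t\in K$. Then $\widehat k$ is safe. If it is never deleted, then $k^*=\widehat k$. Otherwise it is deleted from the right, at some stage $[i,\widehat k]$. At that stage the minimum in (8) equals $\Gamma$, so $i$ is safe. As $i$ is the left end, it then survives and $k^*=i$. In both cases $k^*$ is safe, which proves (9).

*Step 3: proof of (a).* The spaces $N_i$ and $M_j^\perp$ are orthogonal to $E_{ij}$. By (6), the decision (8) at $[i,j]$ is therefore $\mathcal F_{ij}$-measurable, as is the decision at every interval containing $[i,j]$. Hence the event that the process reaches $[i,j]$ and then makes a specified deletion belongs to $\mathcal F_{ij}$.

Let $V(i,j)$ be a member of $\{V_i,\dots,V_j\}$ that minimizes $\|P_V\mu\|$. This choice is non-random. Let $[i_s,j_s]$ be the interval after $s$ deletions, and put
$$p_s=P\{\mathcal C(V(i_s,j_s))\}.$$
Partition the sample space according to $[i_s,j_s]$ and $[i_{s+1},j_{s+1}]$, and apply (7) to each part. This gives $p_{s+1}\le p_s$. By (9),
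$$P(t\in K)\le P(Q_{k^*}\le\bar c)=p_L\le p_0=\max_kP(t\in J_k). \tag{10}$$
If $\widehat k\in B$, then $\widehat k$ is also the smallest minimizer of the criterion over $B$. Applying (10) to the list $(M_k)_{k\in B}$, with the same $\bar c$ and $g_k$, proves (a).

*Step 4: proof of (b).* If $\Sigma_0=\Sigma_L$, then $P_kA=P_0A$ for all $k$, and the regions coincide. Otherwise let $j$ be the smallest index with $P_jA\ne P_0A$. Then $P_jA=P_0A+(P_j-P_{j-1})A$. So $V_j$ contains a vector $e\cos\vartheta+e'\sin\vartheta$, where $0<\vartheta<\pi/2$ and $e\in V_0$, $e'\in M_j\ominus M_{j-1}$ are unit vectors.

Fix $y-P_Ly$, outside a null set. Since the criterion penalizes size, there is $h_0>0$ with $g_0(R_L+h_0^2)=g_j(R_L)$. Write $(\bar c^{1/2},h_0)=r(\cos\vartheta_0,\sin\vartheta_0)$, with $0<\vartheta_0<\pi/2$. Take $\omega$ slightly larger than $\max(\vartheta,\vartheta_0)$, so that $\vartheta_0<\omega<\pi/2$ and $0<\omega-\vartheta<\vartheta_0$. For $r'$ slightly smaller than $r$, the point $(x,h)=r'(\cos\omega,\sin\omega)$ satisfies
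$$h>h_0,\qquad x\cos\vartheta+h\sin\vartheta>\bar c^{1/2},\qquad x^2+h^2<\bar c+h_0^2 .$$

Consider $P_Ly=xe+he'$. Then $Q_0=x^2$, $R_l=R_L+h^2$ for $l<j$, and $R_l=R_L$ for $l\ge j$. By the first inequality, $j$ is the unique minimizer of (1). By the second, $Q_j>\bar c$, so $t\notin K$. By the third, $g_0(R_0+Q_0-\bar c)<\Gamma$, so $0$ is safe and $Q_{k^*}\le\bar c$.

These strict inequalities persist on an open set of values of $P_Ly$. That set has positive conditional probability, so the first inequality in (10) is strict.

*Step 5: proof of (c).* Take $t=\varphi$ in the initial reduction, so that $\delta_0=\|P_{V_0}\mu\|^2$. Repeat Step 3 with a different choice of subspaces. Keep $V(k,k)=V_k$. For $i<j$, let $V(i,j)$ be any $m$-dimensional subspace of $E_{ij}$ orthogonal to $\mu$. One exists because $\dim E_{ij}>m$.

Now $p_0=1-\alpha$. By (7), every possible deletion makes a non-negative contribution to $p_0-p_L$. We retain only the contribution of the move from $[0,1]$ to $[0,0]$. This move occurs on the event
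$$\{k^*=0\}=\big\{\|P_{E_{01}}y\|^2-c+R_1-R_k\le w_k-w_0\ \text{ for all }k\ge1\big\}.$$
Here $\|P_{E_{01}}\mu\|^2=\delta_0+\gamma$, where $\gamma=\|(P_1-P_0)\mu\|^2$. By Lemma 1, applied conditionally on $y-P_{E_{01}}y$, the contribution equals
$$\int_0^{\delta_0}\{-G'(\delta)\}\,P\big(U_\delta+R_1-R_k\le w_k-w_0\ \text{ for all }k\ge1\big)\,d\delta,$$
where $U_\delta\sim\chi^2_{d_1-d_0+2}(\delta_0+\gamma-\delta)$ is independent of $y$.

The variable $U_\delta$ is stochastically no larger than $\Xi+R_0-R_1$, which is also independent of $(R_1-R_k)_{k\ge1}$. Finally, $G(0)-G(\delta_0)=1-\alpha-P(\varphi\in J_0)$. Together with (9), this gives (3). ∎

### *Proof of Corollary 2*

By taking linear combinations and rescaling, assume that $m=1$ and $\sigma=1$. Put $t=E\widehat\varphi_{\widehat k}$, $D=\widehat\varphi_{\widehat k}-t$ and $v=\Sigma_{\widehat k}$.

Adjoin an independent $N(0,1)$ coordinate $Z$ to $y$, and add its axis to every model. Give it coefficient $\tau$ in the parameter of interest. This leaves $\widehat k$ unchanged. Inequality (10), with $\bar c=1$, gives
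$$P\{|\tau Z+D|\le(\tau^2+v)^{1/2}\}\le2\Phi(1)-1 .$$
Given $(D,v)$, the probability on the left minus the right side is $\tau^{-2}\Phi'(1)(v-D^2)+o(\tau^{-2})$ as $\tau\to\infty$. Its absolute value is at most a constant times $\tau^{-2}(v+D^2)$. Dominated convergence gives $Ev\le ED^2$, which is the result for known $\sigma$.

For estimated $\sigma$, fix $P_Ly$. The criterion is linear in $R_L$, with a slope $u_k+w_k/(n-d_L)$ that is nondecreasing in $k$. So $\widehat k$, and hence $v$, is nonincreasing in $R_L$. Since $R_L$ is independent of $P_Ly$, Chebyshev's covariance inequality gives $E(\widehat\sigma^2v)\le Ev$. ∎

### *Proof of Theorem 2*

Take any sequence $\phi_n\in\Omega_0$. It suffices to show that every subsequence has a further subsequence along which the upper limit of the coverage is at most $1-\alpha$. Put
$$h=\mathcal I_n(\phi_n)^{1/2}(\phi-\phi_n),\qquad D_n(h)=\|Z_n\|^2-2\{\ell_n(\phi)-\ell_n(\phi_n)\}.$$
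By (C1), (C2) and Taylor's theorem, uniformly for $\|\phi-\phi_n\|$ below a fixed constant,
$$\big|D_n(h)-\|h-Z_n\|^2\big|\le O_p(n^{-1/2})\,(\|h\|^2+\|h\|^3). \tag{11}$$
Choose $r_n\to\infty$ with $r_n=o(n^{1/6})$ and $\max_k|w_{k,n}|=o(r_n^2)$. The right side of (11) is $o_p(1)$ uniformly on $\|h\|\le r_n$.

Also, $\inf_{\|h\|>r_n}D_n(h)\ge r_n^2/2$ with probability tending to 1. Indeed, for small $\epsilon$ and large $n$, the right side of (11) is at most $\|h\|^2/4$ on $\|\phi-\phi_n\|\le\epsilon$, with probability arbitrarily close to 1. Condition (C3) handles the remaining values of $\phi$.

In the coordinate $h$ the models are nested affine subspaces. Let $\Pi_k$ be the projection onto the $k$th. Call a model *near* if it is within $r_n/2$ of the origin, and pass to a subsequence on which the set of near models is constant. The full model is near, and $\inf D_n\le o_p(1)$ on it. On any model that is not near, $\inf D_n\ge r_n^2/5$ with probability tending to 1. So a near model is selected with probability tending to 1.

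For a near model, with probability tending to 1, we have $\|\Pi_kZ_n\|\le r_n$ and $D_n(\Pi_kZ_n)<r_n^2/2$. A minimizer $\widehat h_k$ of $D_n$ over the model then exists, and every minimizer has norm at most $r_n$. By (11) and Pythagoras' theorem,
$$\widehat h_k=\Pi_kZ_n+o_p(1),\qquad D_n(\widehat h_k)=\|Z_n-\Pi_kZ_n\|^2+o_p(1).$$
By (C1), $n^{-1}\{\mathcal I_n(\widehat\phi_k)-\mathcal I_n(\phi_n)\}=o_p(1)$.

Put $\gamma_k(x)=\|x-\Pi_kx\|^2+w_{k,n}$. Let $Q_k(x)$ be the normal-theory Wald statistic of model $k$, with observation $x$ and unit variance, for the hypothesis $A^T\mathcal I_n(\phi_n)^{-1/2}h=0$. For each $\epsilon>0$, it follows that $P(\varphi\in K)\le P(Z_n\in S_n)+o(1)$, where
$$S_n=\bigcup_{k\text{ near}}\{x:Q_k(x)\le c+\epsilon,\ \ \gamma_k(x)\le\gamma_l(x)+\epsilon\ \text{ for all near }l\}.$$

For $k<l$, the difference $\gamma_k-\gamma_l$ is a constant plus the convex function $\|\Pi_lx-\Pi_kx\|^2$. Thus $S_n$ is a Boolean combination of a bounded number of convex sets. Weak convergence to $Z\sim N(0,I_d)$ is uniform over measurable convex sets (Ranga Rao, 1962). By inclusion–exclusion, $P(Z_n\in S_n)=P(Z\in S_n)+o(1)$.

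Each $\gamma_k(Z)-\gamma_l(Z)$, $k<l$, is the square of a normal variable of variance 1 plus an independent term. The set $\{u:|u^2-s|\le\epsilon\}$ has length at most $2(2\epsilon)^{1/2}$ for every $s$. So $P\{|\gamma_k(Z)-\gamma_l(Z)|\le\epsilon\}\le2\epsilon^{1/2}$.

Outside these events, $Z\in S_n$ implies that $Q_k(Z)\le c+\epsilon$ at the near index that minimizes $\gamma_k(Z)$. Move the origin into the smallest near model and apply Theorem 1(a). This gives
$$P(Z\in S_n)\le P(\chi^2_m\le c+\epsilon)+L(L+1)\epsilon^{1/2}.$$
Now let $\epsilon\to0$. ∎

### *Proof of Theorem 3*

Rescale so that $\sigma=1$ and $\Sigma_0=1$. If $\Lambda=0$, all the intervals coincide and the result is immediate, so assume that $\Lambda>0$. Put
$$q_j=d_j-d_{j-1},\qquad X_j=R_{j-1}-R_j,\qquad \beta_j=\|(P_j-P_{j-1})A\|=(\Sigma_j-\Sigma_{j-1})^{1/2}.$$
We first show that
$$\Lambda=\max\Big\{\sum_j\beta_jx_j:\ \sum_{j\le l}x_j^2\le d_l-d_0\ \text{ for all }l\Big\}. \tag{12}$$
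If $s_j=0$, then $\beta_j=0$, and we put $x_j^*=0$. Otherwise put $x_j^*=\beta_js_j^{-1/2}$. On each maximal linear piece of the majorant, $\sum\beta_j^2=\sum s_jq_j$. The partial sums from the left end of the piece satisfy the same relation with $\le$. Hence $x^*$ is feasible and $\sum\beta_jx_j^*=\Lambda$.

For any feasible $x$, we have $2\beta_jx_j\le\beta_jx_j^*+s_j^{1/2}x_j^2$. Since $s_j$ is nonincreasing, summation by parts gives $\sum s_j^{1/2}x_j^2\le\sum s_j^{1/2}q_j=\Lambda$. This proves (12).

*The right inequality in (4).* Write $\widehat\varphi_{\widehat k}-\varphi=Z+D$, where
$$Z=A^TP_0(y-\mu),\qquad D=A^T(P_L-P_0)(y-\mu)-A^T(P_L-P_{\widehat k})y .$$
Here $Z\sim N(0,1)$ is independent of $D$. Every unit vector is feasible in (12), so the first term of $D$ has variance $\sum\beta_j^2\le\Lambda^2$.

By the definition of $\widehat k$, we have $\sum_{\widehat k<j\le l}X_j\le2(d_l-d_0)$ for all $l$. By (12), the second term of $D$ has absolute value at most $\sum_{j>\widehat k}\beta_jX_j^{1/2}\le2^{1/2}\Lambda$. Thus $ED^2\le(1+2^{1/2})^2\Lambda^2\le6\Lambda^2$. Since $\Sigma_{\widehat k}\ge1$ and $|\Phi''|\le1/4$,
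$$P(\varphi\in K)\ge E\{\Phi(z-D)+\Phi(z+D)-1\}\ge1-\alpha-\tfrac14ED^2\ge1-\alpha-\tfrac32\Lambda^2 .$$

*Inequality (5).* Take $\mu=\eta\sum_{j:s_j>0}s_j^{-1/2}(P_j-P_{j-1})A$. Then $\delta_0=\eta^2\Lambda^2$, and the $X_j\sim\chi^2_{q_j}(\eta^2x_j^{*2})$ are independent.

A $\chi^2_q(\gamma)$ variable is a $\chi^2_q$ variable plus the value at time $\gamma$ of an independent compound Poisson process, with rate $1/2$ and $\chi^2_2$ jumps. Use one such process for all the $X_j$. Since $x^*$ is feasible, this gives a coupling with independent $Y_i\sim\chi^2_1(\eta^2)$ such that
$$R_0-R_l=\sum_{j\le l}X_j\le\sum_{i\le d_l-d_0}Y_i\quad\text{for all }l.$$
Sample means form a reverse martingale, so Doob's maximal inequality gives
$$P\Big(\sum_{i\le N}Y_i>2N\ \text{ for some }N\ge1\Big)\le\tfrac12EY_1=\tfrac12(1+\eta^2). \tag{13}$$
This bounds $P(\widehat k\ne0)$. Now (5) follows from $P(\varphi\in K)\le P(\widehat k\neq0)+G(\delta_0)$.

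*The left inequality in (4).* Choose $\eta$ so that $\delta_0=\frac12\min(\Lambda^2,1)$. Then $\eta^2\le1/2$ and $\delta_0\le1/2$. Under the coupling, the event in (3) occurs if $\Xi+Y_1\le2$ and $\sum_{i=2}^NY_i\le2(N-1)$ for all $N\ge2$. These two events are independent. The first has probability at least
$$P\{\chi^2_3(1)\le2\}\ge e^{-1/2}P(\chi^2_3\le2)>1/4.$$
The second has probability at least $1/4$, by (13). Inequality (3) completes the proof. ∎

### *Proof of Theorem 4*

Take $\sigma=1$ and write $\varepsilon=y-\mu$.

*(a)* Let $M$ and $M'$ be the two members. Choose unit vectors $v\in M$ and $v'\in M'$, both orthogonal to $M\cap M'$, that maximize $\rho=v^Tv'$. Then $0\le\rho<1$, $P_{M'}v=\rho v'$ and $P_Mv'=\rho v$.

Take $\mu=\tau v$ and $A=v'+\tau^{-2}v$, and let $\tau\to\infty$. The standardized estimation errors under $M$ and $M'$ are $v^T\varepsilon$ and $v'^T\varepsilon+O(\tau^{-1})$. The variable $\zeta=(v-\rho v')^T\varepsilon/(1-\rho^2)^{1/2}$ is $N(0,1)$ and is independent of $v'^T\varepsilon$. Moreover,
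$$R_{M'}-R_M=\tau^2(1-\rho^2)+2\tau(1-\rho^2)^{1/2}\zeta+O_p(1).$$

Fix $s>0$. Give $M'$ the penalty 0, give $M$ the penalty $\tau^2(1-\rho^2)-2\tau(1-\rho^2)^{1/2}s$, and give every other model the penalty $\tau^3$. In the limit, $M'$ is selected when $\zeta<-s$ and $M$ is selected otherwise. The probability of selecting one of them and covering $\varphi$ therefore tends to
$$1-\alpha+\Phi(-s)\big\{1-\alpha-P(|v^T\varepsilon|\le z\mid\zeta<-s)\big\}.$$
Since $v^T\varepsilon=\rho v'^T\varepsilon+(1-\rho^2)^{1/2}\zeta$, the conditional probability tends to 0 as $s\to\infty$. So the limit exceeds $1-\alpha$ for large $s$.

Fix such an $s$ and a large $\tau$. The probability just considered is continuous in $A$. A small perturbation of $A$ therefore makes every $P_kA$ non-zero and preserves the strict inequality.

*(b)* First omit the compulsory covariate. Take the covariates $(\cos\vartheta,\pm\sin\vartheta)$ in $\mathbb R^2$, and let $\vartheta\downarrow0$. Let $\mu=(\tau,0)$ with $\tau=1/\sin\vartheta$, and let $\varphi$ be the first coordinate of $\mu$. Write $\varepsilon=(X,Y)$ and
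$$U=X\cos\vartheta+Y\sin\vartheta,\qquad V=Y\cos\vartheta-X\sin\vartheta .$$

The event $|X|>\tau/4$ has probability $o(\vartheta^2)$. Outside it, the empty model is not selected, and the better single covariate is the one with the sign of $Y$. For $Y>0$, that model has residual sum of squares $(V-1)^2$ and standardized error $U-\tan\vartheta$. Also, $Y>0$ implies $V\ge-1/4$, and $V>v_0=1+2^{1/2}$ implies $Y>0$. Hence AIC selects that model exactly when $Y>0$ and $V\le v_0$.

Put $\Delta=\mathbf 1(|U-\tan\vartheta|\le z)-\mathbf 1(|X|\le z)$. By symmetry,
$$P(\varphi\in K)-(1-\alpha)=2E(\Delta;\,Y>0)-2E(\Delta;\,V>v_0)+o(\vartheta^2).$$
For $Z\sim N(0,1)$ and $\beta$ near 1, uniformly in $\gamma$,
$$P(|\beta Z+\gamma|\le z)=1-\alpha+z\Phi'(z)(1-\beta^2-\gamma^2)+O\{(1-\beta^2)^2+\gamma^4\}.$$
Condition on $Y$ in the first expectation. Condition on $V$ in the second, using $X=U\cos\vartheta-V\sin\vartheta$ and the independence of $U$ and $V$. The excess coverage is then
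$$2z\Phi'(z)\,\vartheta^2\big\{E(2Y-Y^2;\,Y>0)-E(V^2-2;\,V>v_0)\big\}+o(\vartheta^2).$$
The first expectation is $2\Phi'(0)-1/2>0.29$. The second is less than $v_0\Phi'(v_0)<0.06$. So the excess is positive for small $\vartheta$.

Finally, adjoin a third coordinate axis to all four models, and add a small multiple of its mean to $\varphi$. The selection is unchanged, and the empty model contributed nothing to the coverage. By continuity of the contributions of the other three models, the excess remains positive.

*(c)* Let $y=(y_0,y_1,y_2)$ have mean $(0,s,\tau)$, and let $M_k$ be spanned by the first $k+1$ axes. Take $A=(1,1,-s/\tau)^T$, so that $\varphi=0$. Let $z'$ be the critical value of the tests and $\mathcal E=\{|s+\varepsilon_1|\le z'\}$.

As $\tau\to\infty$, the rule selects $M_0$ on $\mathcal E$ and $M_2$ otherwise. The standardized errors of these models tend to $\varepsilon_0$ and $(\varepsilon_0+\varepsilon_1)/2^{1/2}$. The coverage therefore tends to
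$$1-\alpha+P(\mathcal E)\big\{1-\alpha-P(|\varepsilon_0+\varepsilon_1|\le2^{1/2}z\mid\mathcal E)\big\}.$$
The conditional probability tends to 0 as $s\to\infty$, so this limit exceeds $1-\alpha$ for large $s$. ∎
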